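# The Minimax Regret of Online Strategic Classification with Massart Noise and Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal announces linear classifiers to $T$ agents with features in $\mathbb R^d$. Each agent can move his features by a distance up to $\gamma$, and labels are seen only for accepted agents. The labels follow a halfspace with Massart noise at most $\bar\eta<1/2$. Zhao, Mao and Liang (2025) proved a regret bound with leading term $\sqrt{(\gamma+1)dT\ln d}\,\ln T/(1-2\bar\eta)^2$. We show that, for $d\ge3$ and long horizons, the minimax regret is of order

$$\frac{\sqrt{\bar\eta\,\min\{\gamma,1\}\,dT}}{(1-2\bar\eta)^{1/5}},$$

up to one factor $\ln\frac{e}{1-2\bar\eta}$. A second algorithm runs in total time $O(dT)$ and has exponent $5/4$ in place of $1/5$. It is optimal up to a constant whenever $\bar\eta$ is bounded away from $1/2$.

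## 1 Introduction

A lender who publishes an approval rule should expect applicants just below the bar to adjust their profiles until they meet it. Raising the bar restores the intended decisions, but it hides the most useful data. Accepted applicants near the true boundary all report the same score, and rejected applicants reveal no outcome.

Zhao et al. [2025] formalized this problem for halfspaces with Massart noise and obtained $\tilde O(\sqrt T)$ regret. They gave no lower bound. We determine how the regret depends on all four parameters of their model, under the same assumptions. Write $\kappa=1-2\bar\eta$ and $g=\min\{\gamma,1\}$.

| Result | Leading term | Additive term |
|---|---|---|
| Zhao et al. [2025, Theorem 1] | $\kappa^{-2}\sqrt{(\gamma+1)dT\ln d}\,\ln T$ | $\kappa^{-8}d\ln d\,\ln^2T$ |
| Theorem 1(a), time $O(dT)$ | $\kappa^{-5/4}\sqrt{\bar\eta gdT}$ | $\kappa^{-4}d\ln^2T$ |
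| Theorem 1(b) | $\kappa^{-1/5}\ln(e/\kappa)\sqrt{\bar\eta gdT}$ | $\kappa^{-6}d\ln^2T$ |
| Theorem 2, lower bound | $\kappa^{-1/5}\sqrt{\bar\eta gdT}$ | |

There are three contributions. First, we remove $\ln T$ and $\ln d$ from the leading term, and we show that this term vanishes with either the noise or the manipulation. In particular, noiseless labels allow regret $O(d\ln^2T)$. Second, we lower the noise exponent from $2$ to $1/5$. For comparison, collecting truthful samples and then committing to an empirical risk minimizer gives exponent $1/2$. Third, we prove a lower bound against all randomized principals, which shows that $1/5$ is the correct exponent.

### 1.1 Related Literature

**Strategic Classification** The problem goes back to Hardt et al. [2016]. The closest work is Zhao et al. [2025]. We use their model, their halving of the error over batches, and their contrast between two thresholds. Ahmadi et al. [2021] treat separable data with full feedback, and Harris et al. [2023] treat one-sided feedback with linear rewards. Balcan and Beyhaghi [2025] obtain polylogarithmically many excess mistakes for uniform features and very small adversarial noise, using labels of rejected agents. Chen et al. [2020] and Hutton et al. [2026] give regret bounds for adversarial sequences. Their lower bounds do not cover the stochastic model studied here.

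**Learning Halfspaces with Noise** Without manipulation, $n$ samples give excess error $\tilde O(d/(\kappa n))$ [Massart and Nédélec, 2006]. Our gradient steps build on the band updates of Zhang et al. [2020]. The tangential gradient and the bandwidth proportional to $\sqrt\kappa$ come from Diakonikolas et al. [2020]. Initializing from a random iterate, up to sign, follows Zhang and Li [2021].

**Contextual Bandits** Our second routine combines exponential weights with optimism [Auer et al., 2002, Beygelzimer et al., 2011], smoothing of continuous actions [Krishnamurthy et al., 2020], and comparison against the learner's own distribution [Dudík et al., 2015]. Its correction step is in the spirit of doubly robust estimation [Dudík et al., 2011]. The new element is the division of one estimate between cheap pooled feedback and expensive truthful feedback.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\angle(\cdot,\cdot)$ for the angle. For a unit vector $w$, let $\Pi_wx=x-(w\cdot x)w$. The truncation of $s$ to $[-B,B]$ is $[s]_B$. The law $\mathrm{Lap}(b)$ has density $e^{-|s|/b}/(2b)$, and $\mathrm{sgn}(0)=1$. Positive constants $c,C$ depend only on the constants in Assumption 2 and may change between lines. We take $d\ge2$ and $T\ge3$.

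## 2 Problem Setup

One agent arrives in each of $T$ cycles, with an independent copy of $(x,y)\in\mathbb R^d\times\{\pm1\}$. As in Zhao et al. [2025], the principal knows $T,\gamma,\bar\eta$ and the constants below.

**Distributional Assumptions**

**Assumption 1** (Massart noise). *For some unit vector $w^\star$ and $h^\star(x)=\mathrm{sgn}(w^\star\cdot x)$, we have $\mathbb E[y\mid x]=\beta(x)h^\star(x)$ with $\kappa\le\beta(x)\le1$.*

**Assumption 2** (Regular features). *Every one-dimensional projection of $x$ has density at most $U_1$, and at least $L_1$ on $[-R,R]$. Every two-dimensional projection has density at most $U_2e^{-\delta\|z\|}$ at $z$, and at least $L_2$ when $\|z\|\le R$. For unit $w$ and $s>0$, $\mathbb P(|w\cdot x|\ge s)\le e^{1-Qs}$.*

The standard Gaussian satisfies Assumption 2 with absolute constants.

**Agent Feature Manipulation** The principal *plays* $(w,\tau)$, with $\|w\|=1$, by announcing the classifier $\mathrm{sgn}(w\cdot r-\tau-\gamma)$. The agent chooses a report $r$ to maximize his decision minus $2\|r-x\|/\gamma$. His response is [Zhao et al., 2025, Lemma 1]

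$$r=\begin{cases}\Pi_wx+(\tau+\gamma)w,&\tau\le w\cdot x<\tau+\gamma,\\ x,&\text{otherwise.}\end{cases}\tag{1}$$

Thus he is accepted exactly when $w\cdot x\ge\tau$. We call agents in the first case *pooled*. The principal always sees $r$, and hence $\Pi_wx=\Pi_wr$. She sees $y$ only upon acceptance.

**Principal's Regret** The optimal play is $(w^\star,0)$. The excess error of a play and the regret are

$$L(w,\tau)=\mathbb E\big[\beta(x)\,\mathbb I(\mathrm{sgn}(w\cdot x-\tau)\ne h^\star(x))\big],\qquad \mathrm{Reg}(T)=\sum_{i=1}^TL(w_i,\tau_i).$$

**Local Coordinates** For a unit vector $a$ and $0<\theta\le1$, let $\mathcal U=\{u\perp a:\|u\|\le\theta\}$ and $w_u=(a-u)/\|a-u\|$. The map $u\mapsto w_u$ sends segments to geodesics, and its derivative has singular values in $[1/2,1]$. Hence

$$\tfrac12\|u-u'\|\le\angle(w_u,w_{u'})\le\|u-u'\|.\tag{2}$$

We call $a$ *$\theta$-good* if $\angle(a,w^\star)\le\arctan\theta$. In that case $w^\star=w_{u^\star}$ for some $u^\star\in\mathcal U$, and $w_u$ is $\theta/2$-good whenever $\|u-u^\star\|\le\theta/4$.

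## 3 The Algorithm

### 3.1 Overview of the Algorithm

After an initialization, the algorithm repeatedly halves its error. We give two routines for doing so, with a common specification.

**Definition 1.** A *halving routine* with profile $(\theta_0,\mu,n_1,n_2)$ takes a unit vector $a$, a radius $\theta\le\theta_0$ and an integer $m\ge1$. It runs for $m\,n(\theta)$ cycles, where $n(\theta)=5\lceil n_1/\theta+n_2/\theta^2\rceil$, and satisfies the following.

- **(H1)** Each cycle has expected excess error at most $C(\angle(a,w^\star)+\theta)$, and the output is within angle $\theta$ of $a$.
- **(H2)** If $a$ is $\theta$-good, the expected regret is at most $C\mu\theta\,m\,n(\theta)$, and the output is $\theta/2$-good with probability at least $1-\mu4^{-m}$.

To run a routine *in batches*, put $\theta_k=2^{-k}\theta_0$ and let $K\ge0$ be least with $n_1/\theta_K+n_2/\theta_K^2\ge T$. For $k=0,\dots,K$, call the routine on the previous output with $\theta=\theta_k$ and $m=K-k+1$. The longest batches have constant $m$, which keeps $\ln T$ out of the leading term.

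**Algorithm 1 (Main algorithm).** Stop as soon as $T$ cycles have elapsed.

1. Run Initialization.
2. In the *fast version*, and also in the *full version* when $\bar\eta\le1/4$, run Refinement in batches.
3. In the full version with $\bar\eta>1/4$, let $\theta_0$ be the starting radius of Enhancement. Call Refinement with $m=\lceil\ln T\rceil$ for $\theta=1,\frac12,\frac14,\dots$ while $\theta>\theta_0$. Then run Enhancement in batches.

We use a standard selection rule [Nemirovski and Yudin, 1983]. *Majority selection at radius $r_0$* returns a candidate whose closed $2r_0$-ball contains more than half of the candidates. If there is none, it returns the first candidate.

Both gradient procedures estimate

$$\Gamma(w,b)=\mathbb E\big[(y-\kappa)\,\Pi_wx\;\mathbb I(0<w\cdot x<b)\big].$$

### 3.2 Initialization

**Algorithm 2 (Initialization).** Set $\sigma_0=c_1\kappa^{1/3}$, $b=c_2\kappa\sigma_0$ and $N=\lceil C_1d\kappa^{-4}\rceil$.

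1. Start from a unit vector $v_1$. For $i=1,\dots,N$, play $(w_i,-\gamma)$ with $w_i=v_i/\|v_i\|$, and set
$$v_{i+1}=v_i+(y-\kappa)\Pi_{w_i}r\;\mathbb I(0<w_i\cdot r<b).$$
Keep a uniformly random $w_i$ as a candidate.
2. Generate $5\lceil\ln T\rceil$ independent candidates in this way. Choose $w$ by majority selection at radius $\sigma_0$, using the metric $\sin\angle$ on lines.
3. Play $(w,-\gamma)$ for $\lceil C_1\kappa^{-2}\ln T\rceil$ cycles. Return $w$ times the sign of the sum of $y\,\mathbb I(w\cdot r\ge R/2)$.

**Proposition 1.** *For suitable constants, Algorithm 2 uses at most $Cd\kappa^{-4}\ln T$ cycles and returns a $1$-good vector with probability at least $1-2/T$.*

### 3.3 Refinement of the Coefficient Vector

When the noise is small, contrasting two thresholds gives a gradient of small variance. When it is large, we instead buy truthful reports by occasionally lowering the bar.

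**Algorithm 3 (Refinement).** Given $(a,\theta,m)$, set

$$b=c_3\sqrt\kappa\,\theta,\quad V=d\sqrt\kappa(\bar\eta g+\theta),\quad N=n(\theta)/5,\quad\alpha=\theta/\sqrt{VN},\quad\rho=\theta/(g+\theta).$$

A run starts at $u=0$ and repeats the following $N$ times, with $w=w_u$.

1. If $\bar\eta\le1/4$, draw $\tau$ uniformly from $\{0,b\}$ and play $(w,\tau)$. Set
$$G=\pm2(y-\kappa)\Pi_wr\;\mathbb I(\text{accepted},\ w\cdot r\le\gamma+b),$$
with the plus sign when $\tau=0$.
2. If $\bar\eta>1/4$, then with probability $\rho$ play $(w,-\gamma)$ and set $G=\rho^{-1}(y-\kappa)\Pi_wr\,\mathbb I(0<w\cdot r<b)$. With the remaining probability play $(w,0)$ and set $G=0$.
3. Replace $u$ by the Euclidean projection of $u-\alpha G$ onto $\mathcal U$.

A run outputs the average of its $N$ played iterates. Perform $5m$ runs, choose $\hat u$ by majority selection at radius $\theta/12$, and return $w_{\hat u}$.

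**Proposition 2.** *For suitable constants, Algorithm 3 is a halving routine with $\theta_0=\mu=1$, $n_1=C_2d\kappa^{-5/2}$ and $n_2=\bar\eta g\,n_1$.*

### 3.4 Batched Enhancement: Segment Comparisons and Residual Correction

Let $\ell=C_0\ln(e/\kappa)$ for a large constant $C_0$, and put

$$A=\kappa^{-1/5},\qquad\lambda=A^{-2},\qquad p=\kappa/\ell^2,\qquad\theta_0=p^3.$$

Given $a$ and $\theta\le\theta_0$, write $t=a\cdot x$ and set

$$B=\ell\theta,\quad b=pB=\frac{\kappa\theta}{\ell},\quad H=4\gamma+3\ell B,\quad\tilde g=g+\frac{\theta}{\theta_0},\quad\rho=\frac{Ab}{\tilde g},\quad\alpha=\frac{b}{A\ell\tilde g}.$$

Note that $\rho\le\theta_0\le1/2$. Fix a $b$-net $\mathcal N\subset\mathcal U$ with $\ln|\mathcal N|\le d\ln(3\theta/b)\le d\ell$. The routine maintains a distribution $\nu$ on $\mathcal N$.

**Segment Comparisons** We explore along segments between candidates. A point on such a segment errs only where an endpoint errs, so this exploration is cheap.

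A *probe* is a tuple $\omega=(v_1,v_2,s,\xi)$. With $u=(1-s)v_1+sv_2$, it plays $(w_u,\xi/\|a-u\|)$, which accepts exactly when $t\ge u\cdot x+\xi$. Let

$$I_1=[0,\lambda],\qquad I_2=[0,\tfrac12],\qquad I_3=[\tfrac12,1].$$

Under the law $\mathcal P_v^j$, we have $v_1=v$, while $v_2\sim\nu$, $s\sim\mathrm{Unif}(I_j)$ and $\xi\sim\mathrm{Lap}(b)$ are independent. Under $\mathcal P^0$, we have $v_1=v_2=0$, $s=0$ and $\xi\sim\mathrm{Lap}(B)$. Probes are drawn from

$$\mathcal P=p\,\mathcal P^0+\frac{1-p}{3}\sum_{j=1}^3\mathbb E_{v\sim\nu}\mathcal P_v^j.$$

Let $\pi_v^j(x)$ be the probability that a probe from $\mathcal P_v^j$ accepts $x$. The *score* of $v$ is $J(v)=\mathbb E[y\psi_v(x)]$, where

$$\psi_v(x)=\mathbb I(t\ge v\cdot x)+A\big(\pi_v^2(x)-\pi_v^3(x)\big)-\mathbb I(t>H).$$

The first term rewards accuracy. The second compares the near and far halves of segments leaving $v$, and draws $\nu$ toward $u^\star$. The third does not depend on $v$ and reduces variance.

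**Residual Correction** Define the *nominal threshold*

$$\tau_\omega(x)=(1-s)[v_1\cdot x]_B+s[v_2\cdot x]_B+\xi.$$

Let $q_v^j(\cdot\mid x)$ and $q(\cdot\mid x)$ be its densities under $\mathcal P_v^j$ and $\mathcal P$. Put

$$W_v^j(\omega,x)=\frac{q_v^j(\tau_\omega(x)\mid x)}{q(\tau_\omega(x)\mid x)},\qquad W_v=W_v^1+A(W_v^2-W_v^3).$$

Since $x$ may be hidden, we evaluate this weight at the observed projection:

$$S_v(\omega,x)=W_v(\omega,\Pi_{w_u}x)\,\mathbb I(\text{accepted},\ a\cdot r\le H).$$

The *residual* $D_v(x)=\psi_v(x)-\mathbb E_{\omega\sim\mathcal P}S_v(\omega,x)$ is a known function of $x$. Its second moment is only $O(\lambda\theta)$, so rare truthful observations suffice to correct for it.

**Algorithm 4 (Enhancement).** Start with $\nu$ uniform. Repeat the following for $m\,n(\theta)$ cycles.

1. With probability $1-\rho$, play a probe $\omega\sim\mathcal P$ and set $\hat J(v)=yS_v(\omega,x)/(1-\rho)$.
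2. Otherwise play $(a,-H-\gamma)$ and set $\hat J(v)=\rho^{-1}y\,[D_v(r)]_2\,\mathbb I(a\cdot r>-H)$.
3. Multiply each $\nu(v)$ by $(1-\alpha\hat J(v))^{-1}$ and normalize.

Return $w_{\hat u}$, where $\hat u$ averages $\mathbb E_{v\sim\nu}v$ over the distributions used in these cycles.

Both estimates vanish on rejected agents. In step 2, the condition $a\cdot r>-H$ is equivalent to $t>-H$ and implies $r=x$.

**Proposition 3.** *For large enough $C_0$, Algorithm 4 is a halving routine with $\theta_0=\kappa^3/\ell^6$, $\mu=\kappa^{4/5}/\ell$, $n_1=d\ell^4/(\kappa^2\theta_0)$ and $n_2=gd\ell^4/\kappa^2$.*

## 4 Regret Guarantee

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\gamma>0$ and $0\le\bar\eta<1/2$.*

*(a) The fast version of Algorithm 1 uses $O(dT)$ arithmetic operations and satisfies*

$$\mathbb E[\mathrm{Reg}(T)]\le C\kappa^{-5/4}\sqrt{\bar\eta gdT}+C\kappa^{-4}d\ln^2T.$$

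*(b) The full version satisfies*

$$\mathbb E[\mathrm{Reg}(T)]\le C\kappa^{-1/5}\ln(e/\kappa)\sqrt{\bar\eta gdT}+C\kappa^{-6}d\ln^2T.$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $\gamma>0$, $0<\bar\eta<1/2$ and $T\ge d/(g\kappa^4)$. For every randomized principal, some instance with $x\sim N(0,I_d)$ satisfies Assumption 1 and has*

$$\mathbb E[\mathrm{Reg}(T)]\ge c\,\kappa^{-1/5}\sqrt{\bar\eta gdT}.$$

Comparing the terms gives the minimax rate.

**Corollary 1.** *Suppose the constants in Assumption 2 admit the standard Gaussian, $d\ge3$, $\bar\eta>0$ and $T/\ln^4T\ge d/(\bar\eta g\kappa^{12})$. Then the minimax expected regret, divided by $\kappa^{-1/5}\sqrt{\bar\eta gdT}$, lies between $c$ and $C\ln(e/\kappa)$.*

Here is an informal account of the exponent for small $\kappa$. Pooled labels measure errors to accuracy $\epsilon\approx\sqrt{gd/T}$, which locates $w^\star$ to within $\theta=\epsilon/\kappa$. Inside this window, Massart noise can hide a cleaner layer around the true boundary, with width $\lambda\theta$ and $\beta\approx\lambda$. Missing the layer costs $\Delta=\lambda^2\theta$ per cycle. Searching its $1/\lambda$ positions with pooled labels fails when $\lambda\Delta^2\lesssim\epsilon^2$, and buying truthful reports becomes too costly at the same point. This gives $\lambda=\kappa^{2/5}$ and $\Delta=\kappa^{-1/5}\epsilon$. The proofs are in Appendix A.3.

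## 5 Concluding Remarks

The $\sqrt T$ term in this model arises only when noise and manipulation are both present, and its noise exponent is $1/5$. Several questions remain. Algorithm 4 takes time exponential in $d$, and we do not know the best exponent for polynomial-time algorithms. The factor $\ln(e/\kappa)$ and the additive terms may be improvable. Finally, the lower bound concerns linear announced classifiers, as the model prescribes.

## A Technical Appendices

### A.1 Technical Lemmas

**Lemma 1.** *Let $w,w',f$ be unit vectors with $f\perp w$.*

*(a) $c\,\angle(w,w')\le\mathbb P(\mathrm{sgn}(w\cdot x)\ne\mathrm{sgn}(w'\cdot x))\le C\angle(w,w')$.*

*(b) The plays $(w,\tau)$ and $(w',0)$ disagree with probability at most $C(\angle(w,w')+\min\{|\tau|,1\})$. The same bound holds for $|L(w,\tau)-L(w',0)|$.*

*(c) For an interval $I$, $\mathbb E[\|\Pi_wx\|^2\,\mathbb I(w\cdot x\in I)]\le Cd\min\{|I|,1\}$.*

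*(d) For $s>0$ and $k\ge0$, $\mathbb E[(1+(f\cdot x)^2)\,\mathbb I(|w\cdot x|\le s|f\cdot x|,\ |f\cdot x|\ge k)]\le Cse^{-ck}$.*

*(e) $\mathbb E[\|\Pi_wx\|^2\,\mathbb I(\mathrm{sgn}(w\cdot x)\ne h^\star(x))]\le Cd\,\angle(w,w^\star)$.*

*Proof.* Parts (a), (c) and (d) follow by integrating the two-dimensional density bounds. For (a) use polar coordinates, and for (c) sum over an orthonormal basis of $w^\perp$. Part (b) follows from (a) and the bound $U_1$.

For (e), let $\phi=\angle(w,w^\star)$. If $\phi\ge\pi/4$, apply (c). Otherwise disagreement implies $|w\cdot x|\le|f'\cdot x|\tan\phi$ for a fixed unit vector $f'\perp w$. For each basis vector $f$ of $w^\perp$, split according to which of $|f\cdot x|$ and $|f'\cdot x|$ is larger, and apply (d) to the larger one. ∎

**Lemma 2.** *Suppose each of $5m$ independent candidates is within $r_0$ of a target with probability at least $0.9$. Then majority selection is within $3r_0$ of the target with probability at least $1-4^{-m}$.*

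*Proof.* By Hoeffding's inequality, more than half of the candidates are within $r_0$, except with probability $e^{-1.6m}\le4^{-m}$. Each of these is then eligible, and every eligible candidate is within $2r_0$ of one of them. ∎

The next lemma adapts the gradient estimate of Diakonikolas et al. [2020] to a one-sided band.

**Lemma 3.** *Let $\sigma=\sin\angle(w,w^\star)$. For every $b>0$, $w^\star\cdot\Gamma(w,b)\ge c\kappa b\sigma-Cb^2$. If $b\le c'\sqrt\kappa\,\sigma$ for a small constant $c'$, then $w^\star\cdot\Gamma(w,b)\ge c\kappa b\sigma$.*

*Proof.* We may assume $\sigma>0$. Write $\Pi_ww^\star=\sigma f$ and $z=f\cdot x$. Then

$$w^\star\cdot\Gamma(w,b)=\sigma\,\mathbb E[(\beta h^\star-\kappa)z\,\mathbb I(0<w\cdot x<b)].$$

The region $|z|\le b/\sigma$ contributes at least $-C\min\{b^2,b^3/\sigma\}$, by the one- and two-dimensional density bounds. Elsewhere in the band $h^\star(x)=\mathrm{sgn}(z)$. There the integrand is nonnegative, and it is at least $2\kappa|z|$ when $z<0$.

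If $b\le R\sigma/4$, the region $-R/2\le z<-R/4$ therefore contributes at least $c\kappa b\sigma$. If $b>R\sigma/4$, then $\kappa b\sigma\le Cb^2$. Both claims follow. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 1.** Under $(w_i,-\gamma)$, we have $w_i\cdot r>0$ exactly when $w_i\cdot x>0$, and such reports are truthful. So $v_{i+1}-v_i$ has conditional mean $\Gamma(w_i,b)$. It is also orthogonal to $v_i$. Lemma 1(c) gives $\mathbb E\|v_{N+1}\|^2\le1+CNdb$.

Sum Lemma 3 over $i$, and use $w^\star\cdot(v_{N+1}-v_1)\le\|v_{N+1}\|+1$ and $Ndb\ge1$. This yields

$$\frac1N\sum_{i=1}^N\mathbb E\sin\angle(w_i,w^\star)\le\frac C\kappa\left(b+\sqrt{\frac d{Nb}}\right)\le\frac{\sigma_0}{10},$$

for small $c_2$ and then large $C_1$. By Markov's inequality and Lemma 2, $\sin\angle(w,w^\star)\le3\sigma_0$ with probability at least $1-1/T$.

On this event, let $\varsigma=\mathrm{sgn}(w\cdot w^\star)$. If $w\cdot x\ge R/2$ and $h^\star(x)\ne\varsigma$, then a fixed unit projection of $x$ exceeds $c/\sigma_0$ in absolute value. This has probability at most $C\sigma_0^3$. For small $c_1$ it follows that

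$$\varsigma\,\mathbb E[y\,\mathbb I(w\cdot x\ge R/2)]\ge\kappa L_1R/2-C\sigma_0^3\ge c\kappa.$$

By Hoeffding's inequality, step 3 finds $\varsigma$ except with probability $1/T$. The vector $\varsigma w$ is $1$-good for small $c_1$. ∎

**Proof of Proposition 2.** Property (H1) follows from Lemma 1(b), since $b\le\theta$ and $\rho g\le\theta$. Now let $a$ be $\theta$-good. The regret bound in (H2) follows from (H1).

We first check that, conditionally on the past,

$$\mathbb EG=\Gamma(w,b),\qquad\mathbb E\|G\|^2\le CV.$$

If $\bar\eta\le1/4$, equation (1) shows that the indicator in $G$ equals $\mathbb I(\tau\le w\cdot x\le\gamma+b)$. This gives the mean. Also

$$\mathbb E[(y-\kappa)^2\mid x]\le6\bar\eta+4\,\mathbb I(h^\star(x)=-1).$$

Lemma 1(c) and (e) then give $\mathbb E\|G\|^2\le Cd(\bar\eta g+\theta)$, which suffices because $\kappa\ge1/2$. If $\bar\eta>1/4$, the mean is immediate and $\mathbb E\|G\|^2\le Cdb/\rho\le CV$.

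Let $F(u)=(\|u-u^\star\|-\theta/24)_+$. Since $\Gamma(w_u,b)\perp a-u$,

$$(u-u^\star)\cdot\Gamma(w_u,b)=\|a-u^\star\|\;w^\star\cdot\Gamma(w_u,b).$$

By (2), $\sin\angle(w_u,w^\star)\ge\|u-u^\star\|/\pi$. So for small $c_3$, Lemma 3 shows that the last display is at least $c\kappa b\|u-u^\star\|$ whenever $F(u)>0$.

The function $F^2$ is a squared distance to a convex set, so its gradient is $2$-Lipschitz. Projection onto $\mathcal U$ does not increase it. Therefore the iterates satisfy

$$\mathbb EF(u_{i+1})^2\le\mathbb EF(u_i)^2-c\alpha\kappa b\,\mathbb EF(u_i)+C\alpha^2V.$$

Summing and using convexity, the average iterate $\bar u$ has

$$\mathbb EF(\bar u)\le\frac{C\theta}{\kappa b}\sqrt{V/N}\le\frac\theta{240}$$

for large $C_2$. Thus $\|\bar u-u^\star\|\le\theta/12$ with probability at least $0.9$. Lemma 2 gives $\|\hat u-u^\star\|\le\theta/4$ with probability at least $1-4^{-m}$. ∎

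**Guarantees for Algorithm 4.** In the rest of this subsection, $c$ and $C$ do not depend on $C_0$. Put $\bar W_v=W_v^1+A(W_v^2+W_v^3)$ and $M=9A/p^2$. The symbol $\mathbb E_\omega$ refers to $\omega\sim\mathcal P$.

**Lemma 4.** *For every $\nu$ and $x$ the following hold.*

*(a) $\bar W_v\le M$ and $\mathbb E_\omega\bar W_v\le3A$.*

*(b) $\mathbb E_{v\sim\nu}\mathbb E_\omega\bar W_v^2\le CA^2\ell$.*

*(c) If $|v'\cdot(x-x')|\le\delta_1\le b$ for all $v'\in\mathcal N$, then $|W_v(\omega,x')-W_v(\omega,x)|\le C(\delta_1/b)\bar W_v(\omega,x)$.*

*Proof.* (a) Each $q_v^j$ is a mixture of $\mathrm{Lap}(b)$ densities centered in $[-B,B]$. Hence $q_v^j(\tau\mid x)\le\frac e{2b}e^{-|\tau|/B}$. Also $q(\tau\mid x)\ge\frac p{2B}e^{-|\tau|/B}$. So $W_v^j\le e/p^2$. Each $W_v^j$ has mean one.

(b) Since $\mathbb E_{v\sim\nu}q_v^j\le6q$,

$$\mathbb E_{v\sim\nu}\mathbb E_\omega(W_v^j)^2=\int\frac{\mathbb E_{v\sim\nu}(q_v^j)^2}{q}\,d\tau\le6\int\max_vq_v^j\,d\tau.$$

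Condition on $v_2$ and write $z_k=[v_k\cdot x]_B$. If $|z_1-z_2|\le b$, the density of $\tau_\omega(x)$ is at most $\frac e{2b}e^{-|\tau-z_2|/b}$.

Otherwise $(1-s)z_1+sz_2$ has density $1/(|I_j||z_1-z_2|)$ on a subset of $\{|\tau-z_2|\le|z_1-z_2|\}$. That density is at most

$$\frac{\mathbb I(|\tau-z_2|\le2B)}{|I_j|\max\{b,|\tau-z_2|\}}.$$

Adding $\xi$ convolves this bound with a probability density and preserves its integral.

Neither bound depends on $v_1$. Adding them and averaging over $v_2$ gives

$$\int\max_vq_v^j\,d\tau\le e+\frac{2+2\ln(2/p)}{|I_j|}\le\frac{C\ell}{|I_j|}.$$

The claim follows because $1/|I_1|=A^2$.

(c) The numerator and denominator of $W_v^j$ are mixtures of Laplace densities of scale at least $b$, with mixing laws independent of $x$. Replacing $x$ by $x'$ moves each argument by at most $2\delta_1$. So $\ln W_v^j$ changes by at most $4\delta_1/b$. ∎

**Lemma 5.** *In each cycle, conditionally on the past,*

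$$|\mathbb E\hat J(v)-J(v)|\le b,\qquad\alpha\,\mathbb E_{v\sim\nu}\mathbb E\hat J(v)^2\le CAb,\qquad\alpha|\hat J(v)|\le\tfrac12.$$

*Proof.* **Exceptional pairs.** Let $\zeta=\max\{|v_1\cdot x|,|v_2\cdot x|,|\xi|/\ell\}$. Call $(\omega,x)$ *bad* if

$$\big(\zeta>B\text{ and }|t|\le8\ell\zeta\big)\qquad\text{or}\qquad|w_u\cdot x|>\ell\ln(1/\theta).$$

Draw $\omega$ from $\mathcal P$ or any $\mathcal P_v^j$, independently of $x$. Split the first event according to which term attains $\zeta$. For each of the first two terms, Lemma 1(d) gives probability at most $C\ell\theta e^{-c\ell}$. For the third, the density bound on $t$ gives

$$C\,\mathbb E[|\xi|\,\mathbb I(|\xi|>\ell B)]\le C\ell Be^{-\ell}.$$

The second event has probability at most $e\,\theta^{Q\ell}$. So a bad pair has probability at most $C\ell^2\theta e^{-c\ell}$.

Define

$$\varepsilon_v(x)=2M\Big(\mathcal P(\text{bad}\mid x)+\sum_{j=1}^3\mathcal P_v^j(\text{bad}\mid x)\Big).$$

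Since $M$ is bounded by a fixed polynomial in $\ell/\kappa$, a large $C_0$ ensures

$$\mathbb E\varepsilon_v\le b,\qquad\mathbb E\varepsilon_v^2\le b,\qquad M^2\,\mathbb P(\text{bad})\le b.\tag{3}$$

**Other pairs.** We claim that a pair that is not bad satisfies

$$\mathbb I(\text{accepted},\ a\cdot r\le H)=\mathbb I(\tau_\omega(x)\le t\le H)=\mathbb I(\text{accepted})-\mathbb I(t>H),\tag{4}$$

and that the agent is rejected if $t\le-H$.

Both thresholds $u\cdot x+\xi$ and $\tau_\omega(x)$ have absolute value at most $2\ell\zeta$. A pooled agent has $t<u\cdot x+\xi+2\gamma$ and $t\le a\cdot r\le t+\gamma$. There are two cases.

- If $\zeta\le B$, the two thresholds coincide and lie in $(-H,H)$. A pooled agent has $a\cdot r\le2\ell B+3\gamma\le H$.
- If $\zeta>B$, both thresholds are smaller than $|t|/4$ in absolute value. Each accepts exactly when $t>0$. A pooled agent has $t<8\gamma/3$, so again $a\cdot r\le H$.

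Agents who are not pooled have $a\cdot r=t$. This proves the claim.

Next, $|v'\cdot w_u|\le\theta^2$ for all $v'\in\mathcal U$. So for a pair that is not bad, $x'=\Pi_{w_u}x$ satisfies $|v'\cdot(x-x')|\le\delta_1:=\ell\theta^2\ln(1/\theta)$. For large $C_0$,

$$\theta\ln^2(1/\theta)\le\theta_0\ln^2(1/\theta_0)\le\theta_0\ell^2.$$

Hence $(A\delta_1/b)^2\le A^2\kappa\theta\le\lambda\theta\le1$. Lemma 4(c) and (4) now give

$$\big|S_v(\omega,x)-W_v(\omega,x)\,\mathbb I(\tau_\omega(x)\le t\le H)\big|\le CA^{-1}\sqrt{\lambda\theta}\;\bar W_v(\omega,x).\tag{5}$$

**The residual.** Importance weighting gives

$$\mathbb E_\omega[W_v^j(\omega,x)\,\mathbb I(\tau_\omega(x)\le t\le H)]=\mathcal P_v^j(\tau_\omega(x)\le t\le H).$$

By (4), the right side is within $2\mathcal P_v^j(\text{bad}\mid x)$ of $\pi_v^j(x)-\mathbb I(t>H)$. Combining this with (5) and Lemma 4(a),

$$|D_v(x)|\le|\mathbb I(t\ge v\cdot x)-\pi_v^1(x)|+C\sqrt{\lambda\theta}+\varepsilon_v(x).\tag{6}$$

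The first term is at most $1$, and its mean is at most $C(\lambda\theta+b)$ by Lemma 1(b). Since $b\le\lambda\theta$, we obtain $\mathbb ED_v^2\le C\lambda\theta$.

**Bias.** We have

$$J(v)-\mathbb E\hat J(v)=\mathbb E\big[y\big(D_v-[D_v]_2\,\mathbb I(t>-H)\big)\big].$$

For large $C_0$, the middle term of (6) is at most $1$. So truncation changes $D_v$ by at most $\varepsilon_v$.

If $t\le-H$, only bad probes accept. If moreover $t\ge v\cdot x$, every probe with $v_1=v$ is bad. Hence $|D_v|\le\varepsilon_v$ on $\{t\le-H\}$. By (3), the bias is at most $b$.

**Second moment and range.** For a pair that is not bad, (4) and (5) give $|S_v|\le C\bar W_v\,\mathbb I(|t|\le H)$. Also $\mathbb P(|t|\le H)\le C\tilde g$. By Lemma 4(b) and (3),

$$\alpha\,\mathbb E_{v\sim\nu}\mathbb E\hat J(v)^2\le C\big(\alpha A^2\ell\tilde g+\alpha\lambda\theta/\rho\big).$$

Both terms in parentheses equal $Ab$. Finally, $\theta/\tilde g\le p^3$ gives $\alpha M\le9p^2$, and $\alpha/\rho=\lambda/\ell$. Therefore $\alpha|\hat J(v)|\le\max\{18p^2,2/\ell\}\le1/2$. ∎

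**Proof of Proposition 3.** By Lemma 1(b), probes from $\mathcal P^0$ contribute at most $Cp(\angle(a,w^\star)+B)$ to the expected excess error of a cycle. Step 2 contributes at most $C\rho(\angle(a,w^\star)+\tilde g)$. Since $pB=b$ and $\rho\tilde g=Ab\le\theta$, property (H1) follows. From now on let $a$ be $\theta$-good. These two contributions then total at most $CAb$.

**The score gap.** Write $L(v)=L(w_v,0)$. For any play, $\mathbb E[y\,\mathbb I(\text{accepted})]$ is a fixed constant minus its excess error. Thus

$$J(v)=\text{const}-L(v)+A\big(\mathbb E_{\mathcal P_v^3}L-\mathbb E_{\mathcal P_v^2}L\big).$$

The last term averages to zero over $v\sim\nu$, by the symmetry $(v_1,v_2,s)\mapsto(v_2,v_1,1-s)$.

Along $u_s=u^\star+s(v-u^\star)$, the quantity $t-u_s\cdot x$ is affine in $s$. So the region of disagreement with $h^\star$ grows with $s$. By Assumption 1, Lemma 1(a) and (2),

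$$L(u_{s+1/2})-L(u_s)\ge c\kappa\|v-u^\star\|\qquad(0\le s\le\tfrac12).$$

Choose $v^\circ\in\mathcal N$ within $b$ of $u^\star$. Replacing $v^\circ$ by $u^\star$ and $\xi$ by $0$ changes $J(v^\circ)$ by at most $CAb$. Therefore

$$J(v^\circ)-\mathbb E_{v\sim\nu}J(v)\ge\Lambda(\nu)-CAb,\qquad\Lambda(\nu):=\mathbb E_{v\sim\nu}\big[L(v)+cA\kappa\|v-u^\star\|\big].\tag{7}$$

**The weights.** Let $N=m\,n(\theta)$, $X_i(v)=\alpha\hat J_i(v)$ and $Z_i=\mathbb E_{v\sim\nu_i}(1-X_i(v))^{-1}$. Since $\nu_{N+1}(v^\circ)\le1$,

$$-\sum_i\ln(1-X_i(v^\circ))\le\ln|\mathcal N|+\sum_i\ln Z_i.$$

Let $\mathbb E_i$ denote expectation given the past of cycle $i$. For positive adapted variables $Y_i$, the product $\prod_iY_i/\mathbb E_iY_i$ has mean one. So, except with probability $e^{-m\ell}$,

$$\sum_i\ln Y_i\le\sum_i(\mathbb E_iY_i-1)+m\ell.$$

Apply this to $Y_i=1-X_i(v^\circ)$ and to $Y_i=Z_i$, and use $(1-X)^{-1}\le1+X+2X^2$ for $|X|\le1/2$. Except with probability $2e^{-m\ell}$,

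$$\sum_i\mathbb E_i\big[X_i(v^\circ)-\mathbb E_{v\sim\nu_i}X_i(v)\big]\le3md\ell+2\sum_i\mathbb E_i\mathbb E_{v\sim\nu_i}X_i(v)^2.$$

The profile gives $N\ge md\ell^2\tilde g/b^2$, that is, $md\ell/\alpha\le NAb$. Dividing by $\alpha$ and using Lemma 5 and (7), we get

$$\sum_{i=1}^N\Lambda(\nu_i)\le CNAb.\tag{8}$$

For large $C_0$, the failure probability $2e^{-m\ell}$ is at most $\mu4^{-m}$.

**Conclusion.** By (8) and convexity, $\|\hat u-u^\star\|\le Cb/\kappa=C\theta/\ell\le\theta/4$ for large $C_0$.

If $v_1$ and $v_2$ both agree with $h^\star$ at $x$, so does every convex combination. A probe therefore has excess error at most $L(v_1)+L(v_2)+C|\xi|$. So cycle $i$ has conditional expected excess error at most $2\Lambda(\nu_i)+CAb$. When (8) fails, we still have $\Lambda(\nu_i)\le C\theta$. Since $Ab=\mu\theta$, the expected regret is at most $C\mu\theta N$. ∎

### A.3 Proofs for Section 4

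**Lemma 6.** *Let a halving routine have $\theta_0\le1$ and $n_1\ge\max\{1,n_2/\theta_0\}$. Run in batches from a $\theta_0$-good vector for at most $T$ cycles, it has expected regret at most $C\mu(\sqrt{n_2T}+n_1\ln^2T)$.*

*Proof.* We have $K\le\lceil\log_2T\rceil$. Also $n_2/\theta_K\le2\sqrt{n_2T}+n_1$, by minimality if $K\ge1$ and by hypothesis if $K=0$.

Excess errors are nonnegative, so stopping early can only reduce regret. By (H2), batches with good inputs contribute at most

$$C\mu\sum_{k=0}^K(K-k+1)\Big(n_1+\frac{n_2}{\theta_k}\Big)\le C\mu\Big(n_1(K+1)^2+\frac{n_2}{\theta_K}\Big).$$

Suppose batch $k$ is the first whose output is not good. By (H1), all later inputs are within angle $3\theta_k$ of $w^\star$, so later batches cost at most $CT\theta_k$ in expectation. These events contribute at most

$$\sum_{k=0}^K\mu4^{-(K-k+1)}CT\theta_k\le C\mu T\theta_K\le C\mu(n_1+n_2/\theta_K).\qquad∎$$

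**Proof of Theorem 1.** Both profiles satisfy the hypotheses of Lemma 6. Initialization, including its failure event, costs at most $Cd\kappa^{-4}\ln T$.

(a) The regret bound follows from Proposition 2 and Lemma 6. Each cycle takes $O(d)$ operations, and all majority selections together take $O(d\ln^3T)=O(dT)$.

(b) If $\bar\eta\le1/4$, the claim follows from (a). Otherwise each preliminary call to Refinement fails with probability at most $1/T$. These calls, including their failure events, cost at most

$$Cd\kappa^{-5/2}\theta_0^{-1}\ln T=Cd\kappa^{-11/2}\ell^6\ln T\le Cd\kappa^{-6}\ln T.$$

For Enhancement, Proposition 3 gives

$$\mu\sqrt{n_2T}=\kappa^{-1/5}\ell\sqrt{gdT},\qquad\mu n_1=d\ell^9\kappa^{-21/5}\le Cd\kappa^{-6}.$$

Apply Lemma 6 and $g\le4\bar\eta g$. ∎

**The Hard Instances.** In the rest of the paper, $c$ and $C$ are absolute and do not depend on the small constant $c_0$ below. Set

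$$\epsilon=c_0\sqrt{\bar\eta gd/T},\quad\theta=\epsilon/\kappa,\quad\lambda=\kappa^{2/5},\quad b=\lambda\theta,\quad\Delta=\lambda^2\theta=\kappa^{-1/5}\epsilon.$$

The condition on $T$ gives $\theta\le c_0\kappa g$. We will use

$$\epsilon^2=\lambda\Delta^2=\lambda^3\theta\Delta,\qquad\epsilon^2/g\le\Delta.\tag{9}$$

Write $x=(x_1,z)\sim N(0,I_d)$, and use local coordinates around $a=e_1$ with radius $\theta$. For $u\in\mathcal U$, let $t_u(x)=x_1-u\cdot x$. Instance $u$ has $\mathbb E[y\mid x]=f_u(x)$, where

$$f_u=\mathrm{sgn}(t_u)\max\Big\{\kappa,\ \tfrac\lambda2\,\mathbb I(|t_u|\le b),\ \tfrac12\,\mathbb I(|x_1|\ge g/4)\Big\}.$$

It satisfies Assumption 1 with $w^\star=w_u$. The reference instance has

$$f_{\rm ref}=\mathrm{sgn}(x_1)\max\Big\{\kappa,\ \tfrac12\,\mathbb I(|x_1|\ge g/4)\Big\}.$$

**Lemma 7.** *Fix $u$ and a play $(w,\tau)$. Let $L$ be its excess error in instance $u$, and let $Z=\theta/(4\angle(w,w_u))\in(0,\infty]$. Let $\mathrm{KL}$ be the divergence of one cycle's feedback under $u$ from that under the reference. Then*

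$$L\ge c\Delta\min\{1,1/Z\},\qquad\mathrm{KL}\le\frac{C\epsilon^2}{\bar\eta g}\Big(1+Z+\frac L\Delta\Big).$$

*Proof.* **Excess error.** Write $w=w_u\cos\phi+f\sin\phi$ with a unit vector $f\perp w_u$ and $\phi=\angle(w,w_u)$. Consider the set

$$\{0<w_u\cdot x<\min(b,\phi)/2,\ \ f\cdot x\le-1\}.$$

On it, $0<t_u\le b$ and $w\cdot x<0$. If $\tau\ge0$, this set is wrongly rejected. If $\tau<0$, its reflection through the origin is wrongly accepted. Hence $L\ge c\lambda\min(b,\phi)\ge c\Delta\min\{1,1/Z\}$.

**Reduction of the divergence.** The report has the same law in both instances. Signs with means $m,m'$ have divergence at most $(m-m')^2/(1-m'^2)$. Also $|f_{\rm ref}|\le1-\bar\eta$. Therefore $\mathrm{KL}\le\mathcal I(f_u-f_{\rm ref})/\bar\eta$, where

$$\mathcal I(\varphi)=\mathbb E\big[\mathbb I(\text{accepted})\,\mathbb E[\varphi\mid r]^2\big]\le\mathbb E\varphi^2.$$

Decompose $f_u-f_{\rm ref}=\varphi_1+\varphi_2+\varphi_3$, with

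$$\varphi_1=\kappa(\mathrm{sgn}\,t_u-\mathrm{sgn}\,x_1),\qquad\varphi_2=(\lambda/2-\kappa)_+\,\mathrm{sgn}(t_u)\,\mathbb I(|t_u|\le b).$$

The remainder $\varphi_3$ is bounded and supported on

$$F=\{g/4\le|x_1|\le|u\cdot x|+b\}.$$

For small $c_0$, we have $|u\cdot x|\ge g/8\ge b$ on $F$. Hence

$$\mathbb P(F)\le C\,\mathbb E[|u\cdot x|\,\mathbb I(|u\cdot x|\ge g/8)]\le C\theta^4/g^3\le C\epsilon^2/g.\tag{10}$$

Since $\mathcal I$ is a squared seminorm, by (9) it suffices to show for $j=1,2$ that

$$\mathcal I(\varphi_j)\le\frac Cg\big(\epsilon^2(1+Z)+\lambda^3\theta L\big).\tag{11}$$

**Distant plays.** Write $w_1$ for the first coordinate of $w$, and suppose that $w_1<1/2$ or $|\tau|>1$. By symmetry take $\tau\ge0$. The rejected part of $\{x_1\ge1/4\}$ has probability at least $1/6-1/10$ if $w_1<1/2$. If $\tau>1$, it has probability at least $\mathbb P(x_1\ge1/4)-\mathbb P(x_1\ge1)>1/5$.

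On this part $f_u\ge1/2$, outside a set of probability at most $\theta\le c_0$. So $L\ge c$. Meanwhile $\mathbb E\varphi_j^2\le C(\kappa^2\theta+\lambda^2b)\le C\lambda^3\theta$, which proves (11).

From now on $w_1\ge1/2$ and $|\tau|\le1$. We bound the contributions of pooled and truthful accepted agents separately.

**Pooled agents.** Write $x=\chi+sw$ with $\chi=\Pi_wx$. The variable $s$ is independent of $\chi$ and has the standard normal density $n_0$. Pooling has probability at least $cg$. So pooled agents contribute to $\mathcal I(\varphi_j)$ at most

$$\frac Cg\,\mathbb E_\chi\Big(\int_\tau^{\tau+\gamma}\varphi_j(\chi+sw)\,n_0(s)\,ds\Big)^2.\tag{12}$$

As functions of $s$, both $x_1$ and $t_u$ have slope at least $1/4$. Their zeros are $s_0=-\chi_1/w_1$ and $s_1=-t_u(\chi)/t_u(w)$. The difference $s_1-s_0$ is a linear form in $\chi$ with coefficient norm at most $C\theta$. For $j=1$, the integral is at most $C\kappa|s_1-s_0|$ in absolute value, so (12) is at most $C\epsilon^2/g$.

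The function $\varphi_2(\chi+sw)$ is odd about $s_1$ and vanishes for $|s-s_1|>4b$. Suppose neither endpoint of the integral is within $4b$ of $s_1$. Since $n_0$ is Lipschitz, the integral is then at most $C\lambda b^2=C\Delta b$ in absolute value. In every case it is at most $C\lambda b=C\Delta$.

Now $s_1\sim N(0,\tan^2\phi)$. So some endpoint is within $4b$ of $s_1$ with probability at most $Cb/\phi\le C\lambda Z$. Since $b^2\le\lambda$, for $j=2$ the expression (12) is at most

$$C\Delta^2(b^2+\lambda Z)/g\le C\epsilon^2(1+Z)/g.$$

**Truthful agents.** Those with $|x_1|\ge g/4$ and $\varphi_j\ne0$ lie in $F$, so (10) covers them.

Acceptance means $x_1\ge\tau(z)$, where $\tau(z)=(\tau-w\cdot(0,z))/w_1$. A truthful accepted agent has $x_1\ge\tau(z)+g$. If also $|x_1|<g/4$, then $z$ lies in

$$\mathcal B=\{z:\tau(z)<-3g/4\}.$$

For $z\in\mathcal B$, the whole interval $x_1\in[-3g/4,-g/4]$ is accepted. There $f_u\le-1/2$ outside $F$. Thus $cg\,\mathbb P(\mathcal B)\le2L+\mathbb P(F)$, and so

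$$\mathbb P(\mathcal B)\le C(L+\Delta)/g.\tag{13}$$

Since $\mathbb E[\varphi_2^2\,\mathbb I_{\mathcal B}]\le C\lambda^3\theta\,\mathbb P(\mathcal B)$, this proves (11) for $j=2$.

For $j=1$, use $|u\cdot x|\le\theta/\lambda^2+\lambda^2(u\cdot x)^2/\theta$, the identity $\kappa^2=\lambda^5$, and Cauchy–Schwarz:

$$\mathbb E[\varphi_1^2\,\mathbb I_{\mathcal B}]\le C\kappa^2\,\mathbb E[|u\cdot x|\,\mathbb I_{\mathcal B}]\le C\lambda^3\theta\big(\mathbb P(\mathcal B)+\lambda^4\sqrt{\mathbb P(\mathcal B)}\big).\tag{14}$$

The variable $\tau(z)$ is Gaussian, possibly degenerate, with $L^2$ norm $\sigma\le3$. By the Paley–Zygmund inequality, $|\tau(z)|\ge\sigma/2$ with probability at least $c$. So the play disagrees with $\mathrm{sgn}(x_1)$ with probability at least $c\sigma$. That probability is also at most $L/\kappa+\theta$. Chebyshev's inequality and $\lambda^4\le\kappa$ now give

$$\lambda^4\sqrt{\mathbb P(\mathcal B)}\le C\lambda^4\sigma/g\le C\lambda^4(L/\kappa+\theta)/g\le C(L+\Delta)/g.$$

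Together with (13) and (14), this proves (11) for $j=1$. ∎

**Proof of Theorem 2.** We apply a Fano-type argument to a stopped transcript. Draw $u$ uniformly from the ball $\mathcal U$, which has dimension $k=d-1\ge2$. Let $Z_i(u)$ be the value of $Z$ for the play in cycle $i$, and put

$$\mathcal E_u=\Big\{\sum_{i=1}^TZ_i(u)\ge256T\Big\},\qquad\bar p=\mathbb E_u\mathbb P_u(\mathcal E_u),\qquad\bar q=\mathbb E_u\mathbb P_{\rm ref}(\mathcal E_u).$$

Outside $\mathcal E_u$, at least half of the cycles have $Z_i\le512$. By Lemma 7, the regret is then at least $c_*\Delta T$ for an absolute constant $c_*>0$. Suppose, for a contradiction, that the expected regret averaged over $u$ is below $c_*\Delta T/2$. Then $\bar p\ge1/2$.

Next we bound $\bar q$. For a fixed play, (2) shows that $\{u:Z\ge s\}$ has diameter at most $\theta/s$. It therefore has probability at most $s^{-k}$, which gives $\mathbb E_uZ^{k/2}\le2$. Under the reference, the plays are independent of $u$. Since $k/2\ge1$, Jensen's and Markov's inequalities give

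$$\bar q\le2\cdot256^{-k/2}=2\cdot16^{-k}.$$

The binary divergence thus satisfies

$$\mathrm{kl}(\bar p,\bar q)\ge\bar p\ln(1/\bar q)-\ln2\ge(2k-\tfrac32)\ln2\ge d/2.\tag{15}$$

For each $u$, include the principal's random seed in the transcript. Stop just before the feedback of the first cycle in which the running sum of $Z_i(u)$ reaches $256T$, or at the horizon if there is no such cycle. Each play is determined before its feedback, so the stopped transcript determines $\mathcal E_u$. The cycles whose feedback it contains have $\sum_iZ_i(u)\le256T$.

Convexity of $\mathrm{kl}$, data processing, the chain rule and Lemma 7 give

$$\mathrm{kl}(\bar p,\bar q)\le\frac{C\epsilon^2}{\bar\eta g}\Big(T+256T+\frac{c_*T}2\Big)\le Cc_0^2\,d.$$

For small $c_0$, this contradicts (15). Hence some instance $u$ has expected regret at least

$$\frac{c_*\Delta T}2=\frac{c_*c_0}2\,\kappa^{-1/5}\sqrt{\bar\eta gdT}.\qquad∎$$
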